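# An Approximation Scheme for Minimum-Cost Hierarchical Clustering in Metric Space, with Guarantees for Average-Linkage and Bisecting K-means

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies hierarchical clustering of points in a metric space. The standard objective for such data is a maximization problem in which every tree is within a factor 2 of optimal. Its complement, the gap between the value of a tree and the trivial upper bound, has the same optimal trees. A poor tree, however, can miss the minimum of the complement by an unbounded factor.

The main result is a $(1+\epsilon)$-approximation for this minimization problem in every metric space. For fixed $\epsilon$ the algorithm reads $O(n)$ distances and takes $O(n\log n)$ time. It also handles any fixed power of a metric. For squared Euclidean distances, the objective is the sum over all pairs of the 2-means cost of the split that separates them.

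The paper also separates two popular algorithms. Average-linkage is a constant approximation for the minimization problem, while bisecting $k$-means can lose a polynomial factor. For the Moseley–Wang objective with centered inner products the roles are exchanged: the worst-case ratio of bisecting $k$-means is $\Theta(1/\log n)$, and that of average-linkage is $O(1/n)$.

## 1 Introduction

A hierarchical clustering of $n$ points is a rooted binary tree with the points at its leaves. Each node stands for the cluster of leaves below it, and each internal node splits its cluster in two.

**Agglomerative algorithms** build the tree from the leaves. Average-linkage, for example, repeatedly merges the two clusters at the smallest average dissimilarity. **Divisive algorithms** build it from the root. Bisecting $k$-means splits every cluster according to its best 2-means partition. The *Random* algorithm, which splits clusters by fair coin flips, is a baseline that ignores the data.

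**Objective Functions:** Let $|T[i\vee j]|$ be the size of the smallest cluster of $T$ containing $i$ and $j$. For similarities $w$, Dasgupta (2016) proposed minimizing $\sum w(i,j)|T[i\vee j]|$. Moseley and Wang (2017) proposed maximizing the complement $\sum w(i,j)(n-|T[i\vee j]|)$. For dissimilarities, Cohen-Addad et al. (2019) proposed maximizing the first sum. This is the CKMM objective. The remaining combination, minimizing the second sum for dissimilarities, is the main subject of this paper. We call it *Residual-Cost*.

**Metric Data:** Wang and Moseley (2020) proved that every tree is a $\frac12$-approximation for CKMM in a metric space, and they asked for an objective that separates good trees from poor ones. Azar and Vainstein (2023) later gave an approximation scheme for metric CKMM.

The error allowed by such a scheme is proportional to $n$ times the sum of all distances. When the data has pronounced structure, such as distant outliers or two well-separated groups, this sum is dominated by pairs whose treatment is obvious. The guarantee then says little about the other pairs. A multiplicative guarantee for Residual-Cost allows error only in proportion to what the best tree cannot avoid.

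**Divisive Algorithms:** Wang and Moseley (2020) also asked what bisecting $k$-means optimizes. They introduced a centroid-based revenue for which it is a $\frac1{35}$-approximation. Naumov, Yaroslavtsev and Avdiukhin (2021) noted that this revenue is tailored to the algorithm and that no other natural global objective was known for it.

**Results:** This paper addresses both questions using the Moseley–Wang formula.

- Residual-Cost has a randomized $(1+\epsilon)$-approximation in every metric space, and for every fixed power of a metric, using a linear number of distance evaluations (Theorem 5.1). This implies an approximation scheme for metric CKMM. We know of no earlier guarantee for the minimization problem.
- Average-linkage is a constant approximation for Residual-Cost (Theorem 6.1), while Random has no finite ratio.
- With centered inner products as similarities, the Moseley–Wang formula gives an objective that we call *Centered-Revenue*. Bisecting $k$-means is an $\Omega(1/\log n)$-approximation for it in every dimension, and this is tight (Theorem 7.1).
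- Each of the two algorithms loses a polynomial factor on the other's objective (Theorem 8.1).

The table lists the worst-case ratios when distances are raised to the power $p$.

| Algorithm | Residual-Cost (minimize) | Centered-Revenue (maximize) |
|---|---|---|
| Theorem 5.1 | $1+\epsilon$ | |
| Average-linkage | $O(1)$ | $O(1/n)$ |
| Bisecting $k$-means | $\Omega(n^{p/2})$ | $\Theta(1/\log n)$ |
| Random | unbounded | $O(1/n)$ |

The constants are far from practical. The running time of the scheme is doubly exponential in a polynomial of $1/\epsilon$, and the constant proved for average-linkage is large.

**Other Related Work:** For general weights, there is an $O(\sqrt{\log n})$-approximation for Dasgupta's cost (Charikar and Chatziafratis 2017), a $0.585$-approximation for the Moseley–Wang objective (Alon, Azar and Vainstein 2020), and a $0.74$-approximation for CKMM (Naumov et al. 2021). Rahgoshay and Salavatipour (2021) minimize a different dissimilarity objective, based on depth. Laber and Batista (2024) analyze average-linkage in metric spaces through the cohesion and separation of individual levels. Centered kernel objectives appear in Blaschko and Gretton (2008) and Khot and Naor (2009).

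In flat clustering, the analogue of our main theorem is the step from metric Max-Cut (Fernandez de la Vega and Kenyon 2001) to min-sum clustering (Indyk 1999; Fernandez de la Vega et al. 2003). We borrow from that work the distinction between inputs where additive error suffices and inputs with well-separated clusters. Peeling off distant points in layers is used by Azar and Vainstein (2023), and the shifting technique is from Hochbaum and Maass (1985). Our additive subroutine combines constant-size tree sketches (Jiang, Kearney and Li 2001; Vainstein et al. 2021) with the sampling method of Goldreich, Goldwasser and Ron (1998).

## 2 Preliminaries

**Problem Input:** The input is a set $V$ of $n\ge3$ points with a metric $d$. Distinct points may coincide. An exponent $p\ge1$ is fixed, and hidden constants may depend on it. The *weight* of a pair is $w(i,j)=d(i,j)^p$. For $U\subseteq V$, let $w(U)$ be the total weight of the unordered pairs in $U$. Distance evaluations and arithmetic, including logarithms and rounding, take unit time.

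We write $S\to(A,B)$ for a split. To *peel* a set of points from a cluster is to split them off one at a time, in any order.

**$k$-means Objective:** For a set $S$ in Euclidean space, let $\rho(S)$ be its centroid and let $\Delta_1(S)=\sum_{i\in S}d(i,\rho(S))^2$. The *gain* of $S\to(A,B)$ is
$$g(A,B)=\Delta_1(S)-\Delta_1(A)-\Delta_1(B)=|A|\,\|\rho(A)-\rho(S)\|^2+|B|\,\|\rho(B)-\rho(S)\|^2. \tag{1}$$
As in Wang and Moseley (2020), bisecting $k$-means uses an optimal 2-means split, that is, a split of maximum gain. Unless all points of $S$ coincide, a hyperplane strictly separates the two sides of such a split.

## 3 Residual-Cost: Charging for Pairs That Stay Together

**Definition 3.1 (Residual-Cost).** The cost of a tree $T$ on $V$ is
$$cost_T(V)=\sum_{\{i,j\}\subseteq V}w(i,j)\,\bigl(n-|T[i\vee j]|\bigr).$$
Its minimum over all trees is $OPT(V)$.

The cost decomposes over triples, as observed for Dasgupta's cost by Wang and Wang (2018). In each triple, one point is separated first from the other two. We say that $T$ *keeps* the remaining pair and *pays* its weight. A pair $\{i,j\}$ is kept in exactly $n-|T[i\vee j]|$ triples, so the cost is the total payment. It follows that
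$$OPT(V)\ \ge\ LB(V):=\sum_{\{i,j,k\}\subseteq V}\min\{w(i,j),w(i,k),w(j,k)\}.$$
Restricting a tree to a subset $U$ does not change the pairs it keeps. Hence every tree pays at least $OPT(U)$ on the triples inside $U$.

Grouping triples by the split that first separates them gives
$$cost_T(V)=\sum_{S\to(A,B)\in T}\bigl(|B|\,w(A)+|A|\,w(B)\bigr).$$
For Euclidean data with $p=2$, the summand equals $|A||B|\,(\Delta_1(A)+\Delta_1(B))$. Every pair is thus charged the 2-means cost of the split that separates it.

The CKMM value of $T$ is $n\,w(V)-cost_T(V)$. Random has expected cost $(n-2)w(V)/3$, so the best CKMM value is at least $2\,OPT(V)$. A $(1+\epsilon)$-approximation for Residual-Cost is therefore a $(1-\epsilon/2)$-approximation for CKMM.

Exact optimization is NP-hard, already for $p=1$. Dasgupta (2016) proved that maximizing $\sum w(i,j)|T[i\vee j]|$ over binary trees is NP-hard for nonnegative weights. Adding the largest weight to every pair produces a metric and shifts the values of all trees equally.

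## 4 Ground-truth Inputs

Cohen-Addad et al. (2019) take ultrametrics as ground-truth inputs. These are the metrics in which the two longest sides of every triangle are equal. A tree is *generating* if, at each split, all distances across the split are equal and no distance within a side is larger. Every ultrametric has a generating tree. Residual-Cost inherits the following property from CKMM.

**Theorem 4.1.** *On an ultrametric, a tree minimizes Residual-Cost if and only if it is generating.*

*Proof.* A generating tree keeps a shortest side of every triple, so $OPT(V)=LB(V)$. Any optimal tree must then also keep a shortest side of every triple, and the other two sides are equal. So at any split, replacing one endpoint of a crossing pair by another point on the same side preserves the length of the pair. This common length is at least every distance within a side. ∎

## 5 Splitting into Bands Approximates the Cost Objective Within $1+\epsilon$

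This section proves the main theorem.

**Theorem 5.1.** *For every $\epsilon>0$ there is a randomized algorithm that, with probability at least $2/3$, returns a tree $T$ with $cost_T(V)\le(1+\epsilon)\,OPT(V)$. It evaluates $O_\epsilon(n)$ distances and takes $O_\epsilon(n)+O(n\log n)$ time.*

The algorithm divides the points into bands by their distance from a center. It solves each band separately, with all points of the inner bands moved to the center, and then nests the resulting trees. The lemmas of this section are proved in Appendix A.

It suffices to obtain the ratio $1+O(\epsilon)$ for $\epsilon\le1/2$. Fix $\theta\in(0,1/3]$ with $(1+\theta)^p\le1+\epsilon$. By convexity, $(1-\theta)^p\ge1-\epsilon$. Put
$$K=\lceil4(4\theta^{-5})^p/\epsilon\rceil,\qquad H=4\theta^{-(K+4)}.$$

### 5.1 Choosing the Bands

Let $c\in V$ and $R>0$ be such that at least $n/2$ points lie within distance $R$ of $c$. Define
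$$r_i=d(i,c),\qquad R_s=R\theta^{-s},\qquad Y_s=\{i:R_{s-1}<r_i\le R_{s+1}\}.$$

A boundary that cuts through a tight group of points can cost far more than the optimum. To avoid this, each boundary is given a choice of two positions. Let $b(s)=s$ if $|Y_s|\le|Y_{s+3}|$, and let $b(s)=s+3$ otherwise. Choose $s_0$ uniformly from $\{2,\dots,K+1\}$, and cut at the radii
$$R_{b(s_0)}<R_{b(s_0+K)}<R_{b(s_0+2K)}<\cdots.$$
A point on a boundary goes to its inner side. The nonempty parts, from the inside out, are the *bands* $V_0,V_1,\dots$.

Suppose $k$ lies in a lower band than $i$. Call the pair $(i,k)$ *bad* if $r_k>\theta r_i$. The *boundary error* is
$$\beta=n\sum_{(i,k)\text{ bad}}(2r_i)^p .$$

**Lemma 5.2.** $\mathbb E[\beta]\le\epsilon\,LB(V)$.

### 5.2 Nesting the Bands

An *instance* $(U,m)$ consists of a point set $U$ together with $m\ge0$ additional copies of $c$. A tree for it is *anchored* if the copies form a cluster or $m=0$. This cluster is stored as a single leaf.

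**Lemma 5.3.** *For every tree on $(U,m)$, there is an anchored tree whose cost is at most what the given tree pays on triples with at most one copy. In particular, some optimal tree is anchored.*

Let $J_t=(V_t,\ |V_0|+\dots+|V_{t-1}|)$. Given anchored trees $T_t$ for the instances $J_t$, *nest* them: for $t=1,2,\dots$, replace the cluster of copies in $T_t$ by the tree already built on the lower bands.

Call a triple *lone* if exactly one of its points is in the outermost band that it meets. Otherwise call it *shared*. Let $\lambda$ and $\sigma$ be what a fixed optimal tree for $V$ pays on lone and shared triples, so that $\lambda+\sigma=OPT(V)$.

**Lemma 5.4.** *The following hold.*

1. *The nested tree pays at most $\lambda+\beta$ on lone triples.*
2. *It pays at most $(1+\epsilon)\sum_t cost_{T_t}(J_t)+\beta$ on shared triples.*
3. $(1-\epsilon)\sum_tOPT(J_t)\le\sigma+\beta$.

### 5.3 Solving One Band

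Write $N=|U|$. We start with two additive approximations. Polynomial-time results of this kind are due to Vainstein et al. (2021) and Azar and Vainstein (2023). The appendix proves the forms needed here.

**Lemma 5.5.** *Let all weights in $J=(U,m)$ be at most $\Lambda$. For any $\delta>0$, one can find in time $O_\delta(N)$ an anchored tree of expected cost at most $OPT(J)+\delta\Lambda N^2(N+m)$.*

**Lemma 5.6.** *For any $U$ and $\delta>0$, one can find in time $O_\delta(N)$ a tree on $U$ of expected cost at most $OPT(U)+\delta N\,w(U)$.*

Lemma 5.5 is too weak when almost every triple has a very short side. In that case almost all points lie close to two locations, and the top of the tree can be written down directly.

**Lemma 5.7.** *There is $\gamma\in(0,1/16]$, depending only on $\epsilon$, $p$ and $H$, with the following property. Let $J$ have all distances at most $H$, and let $a,b\in J$ satisfy $d(a,b)\ge1$. Let $A$ and $B$ be the closed balls of radius $1/4$ about $a$ and $b$. Call a point* stray *if it is farther than $\gamma$ from both $a$ and $b$. Suppose that at most $\gamma\min\{|A|,|B|\}$ points are stray.*

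*Then any trees $T_A$ on $A$ and $T_B$ on $B$ can be extended, in constant time per remaining point, to a tree $T$ on $J$ that has them as subtrees and satisfies*
$$cost_T(J)-OPT(J)\le\bigl(cost_{T_A}(A)-OPT(A)\bigr)+\bigl(cost_{T_B}(B)-OPT(B)\bigr)+\epsilon\,LB(J).$$

The algorithm for one band guesses $a$ and $b$ at random, and uses Lemma 5.5 if the guess fails. The probability of failure itself gives a lower bound on the optimum, and that bound pays for the additive error.

**Lemma 5.8.** *Let $J=(U,m)$ have all distances at most $H$. Suppose that one of the following holds.*

- *Outer case: $m\ge N$, and every point of $U$ is at distance at least $1$ from $c$.*
- *Inner case: $m=0$, and every point of $U$ is at distance at least $1$ from at least $N/3$ points of $U$.*

*Then one can find in time $O_\epsilon(N)$ an anchored tree of expected cost at most $(1+3\epsilon)\,OPT(J)$.*

**Proof of Theorem 5.1.** Let $R(v)$ be the least radius of a closed ball about $v$ holding at least $n/2$ points, and let $R^*=\min_vR(v)$. Every point $v$ in a minimizing ball has $R(v)\le2R^*$. Sample five points, let $c$ be one with the least value of $R(\cdot)$, and put $R=R(c)$. With probability at least $31/32$ we have $R\le2R^*$. Condition on such a choice of $c$.

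If $R=0$, replace it by a positive number so small that all points within $R_{K+4}$ of $c$ coincide with $c$. Now form the bands.

Let $t\ge1$, and take the inner boundary radius of $V_t$ as the unit of length. Then $1<r_i\le\theta^{-(K+3)}$ on $V_t$. Also $|V_0|\ge n/2\ge|V_t|$. So the outer case of Lemma 5.8 applies to $J_t$.

The band $V_0$ lies within $R_{K+4}$ of $c$. If all its points coincide, any tree on it is optimal. Otherwise there are two cases.

- Suppose $|V_0|>3n/4$. Take $R/2\le R^*$ as the unit of length. All distances in $V_0$ are at most $H$. Fewer than $n/2<2|V_0|/3$ points are at distance less than $1$ from any given point. So the inner case of Lemma 5.8 applies.
- Suppose $|V_0|\le3n/4$. Use Lemma 5.6 with $\delta=\epsilon$. A nested tree pays $(n-|V_0|)\,w(V_0)$ on the lone triples with two points in $V_0$. By Lemma 5.4(1), the error $\epsilon|V_0|w(V_0)$ is at most $3\epsilon(\lambda+\beta)$.

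In all cases, for fixed bands,
$$\mathbb E\Big[\sum_t cost_{T_t}(J_t)\Big]\le(1+3\epsilon)\sum_tOPT(J_t)+3\epsilon(\lambda+\beta).$$
By Lemma 5.4, the nested tree $T$ has expected cost at most $(1+O(\epsilon))(\lambda+\sigma)+O(\beta)$. Averaging over the bands and using Lemma 5.2 gives
$$\mathbb E[cost_T(V)-OPT(V)]=O(\epsilon)\,OPT(V).$$
This difference is nonnegative, so with probability at least $9/10$ it is at most ten times its expectation. The overall success probability exceeds $2/3$.

The center is found from $5n$ distances. The bands are found by sorting the $r_i$ and counting the nonempty sets $Y_s$. Band $V_t$ takes time $O_\epsilon(|V_t|)$. ∎

## 6 Average-Linkage Approximates the Cost Objective

**Theorem 6.1.** *Average-linkage, run on the weights $w$, returns a tree $T$ with $cost_T(V)\le C_p\,LB(V)$, where $C_p=216\cdot25600^p$.*

For point sets $A$ and $B$, let $\mu(A,B)$ be the $p$-th root of the average weight over $A\times B$. By Minkowski's inequality, $\mu$ satisfies the triangle inequality. The *height* of a merge of $A$ and $B$ is $\mu(A,B)$. Heights never decrease, because the average weight to a merged cluster is a convex combination of earlier averages.

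The *level-$t$ clusters* are those present after all merges of height less than $t$. Any two of them have $\mu\ge t$. Let $n_k(t)$ be the number of points outside the $k$ largest level-$t$ clusters. This number is nonincreasing in $t$.

A large average distance might be caused by a few remote points, in which case it would contribute little to $LB(V)$. The next lemma rules this out. Its proof, in Appendix B, uses a stopping argument in the style of John and Nirenberg (1961).

**Lemma 6.2.** *Let $\phi=1/(6\cdot10^p)$ and $t>0$. Let $O$ consist of one point, or of two points at distance at least $16t$. Then at least $\phi\,n_{|O|}(t)$ points are farther than $t/4$ from all points of $O$.*

**Proof of Theorem 6.1.** Let $F(t)$ count the triples that meet three different level-$t$ clusters. Let $I(t)$ count the triples with all sides longer than $t$. Ordering the points of a triple by the size ranks of their clusters shows that $F(t)\le n\,n_1(t)\,n_2(t)$.

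Choose any point $i$. By Lemma 6.2, at least $\phi\,n_1(t)$ points $j$ have $d(i,j)>t/4$. For each such $j$, apply the lemma to $\{i,j\}$ at level $t/64$. This gives at least $\phi\,n_2(t/64)\ge\phi\,n_2(t)$ points farther than $t/256$ from both. Therefore
$$6\,I(t/256)\ge\phi^2F(t).$$

A merge of $A$ and $B$ at height $h$ contributes $|A||B|(n-|A|-|B|)\,h^p$ to the cost. This is $h^p$ for each triple whose first merge it is. Hence
$$cost_T(V)=\int_0^\infty F(t)\,pt^{p-1}dt\le\frac6{\phi^2}\int_0^\infty I(t/256)\,pt^{p-1}dt=\frac{6\cdot256^p}{\phi^2}\,LB(V).\qquad∎$$

## 7 Bisecting $k$-means Approximates the Centered Revenue Objective

Let the points be vectors $x_1,\dots,x_n$, translated so that their sum is zero. Write $x(C)=\sum_{i\in C}x_i$. The *Centered-Revenue* of $T$ is
$$rev_T(V)=\sum_{i,j}\langle x_i,x_j\rangle\bigl(n-|T[i\vee j]|\bigr).$$
The sum is over all ordered pairs, including $i=j$, where $|T[i\vee i]|=1$.

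If the vectors have equal norms and $p=2$, then $rev_T(V)+cost_T(V)$ does not depend on $T$. On such inputs the two objectives and CKMM rank all trees identically. For unequal norms we make no ground-truth claim about Centered-Revenue.

**Theorem 7.1.** *The tree $T$ built by bisecting $k$-means satisfies*
$$rev_T(V)\ge\frac{\max_{T'}rev_{T'}(V)}{171\,(1+\ln n)}.$$
*There are inputs on the line on which its ratio is $O(1/\log n)$.*

The proof compares both sides with the spread of the data in its best direction,
$$L=\max_{\|e\|=1}\sum_i|\langle x_i,e\rangle|=\max_{s\in\{\pm1\}^n}\Big\|\sum_is_ix_i\Big\|.$$

**Lemma 7.2.** *For every tree $T$,*
$$\sum_{S\to(A,B)\in T}|A||B|\,g(A,B)\ \le\ rev_T(V)\ \le\ nL^2 .$$

The algorithm may begin with many unbalanced splits. But a cluster that has lost fewer than $q$ points still has a good split along the best direction. Summing over $q$ gives the next bound.

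**Lemma 7.3.** *For the tree built by bisecting $k$-means, the left side in Lemma 7.2 is at least $\dfrac{3nL^2}{512(1+\ln n)}$.*

These two lemmas give the first statement of Theorem 7.1. Their proofs and the matching example are in Appendix C.

## 8 Each Algorithm Poorly Approximates the Other's Objective

**Theorem 8.1.** *For arbitrarily large $n$, each of the following occurs on some Euclidean input.*

1. *The input is an ultrametric, and bisecting $k$-means has Residual-Cost $\Omega(n^{p/2})\cdot OPT(V)$ with $OPT(V)>0$.*
2. *$OPT(V)=0$, and Random has positive expected Residual-Cost.*
3. *Average-linkage, and Random in expectation, obtain at most a $32/n$ fraction of the optimal Centered-Revenue.*

The examples are in Appendix D. Together with Theorems 6.1 and 7.1, they make precise the suggestion of Wang and Moseley (2020) that the two algorithms pursue different criteria.

## 9 Conclusion

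Measuring the CKMM objective from its upper bound preserves its optimal trees and removes the guarantee that every tree enjoys for free. This paper showed that the resulting problem still has an approximation scheme in every metric space, and that average-linkage solves it within a constant factor. Centering the similarities in the same formula gives an objective on which the ratio of bisecting $k$-means is exactly logarithmic.

Several questions remain. What is the true ratio of average-linkage for Residual-Cost? Can the scheme be made singly exponential in a polynomial of $1/\epsilon$? Does Theorem 7.1 have an analogue when the splits come from a practical 2-means heuristic?

# Appendix

## A Proving the Approximation Scheme

**Proof of Lemma 5.2.** Suppose a bad pair $(i,k)$ crosses the boundary $R_s$, so that $r_k\le R_s<r_i$. Then $r_k>\theta r_i>R_{s-1}$ and $r_i<r_k/\theta\le R_{s+1}$. Both points therefore lie in $Y_s$. Since $|Y_{b(s)}|^2\le|Y_s||Y_{s+3}|$, the boundary $R_{b(s)}$ contributes at most
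$$\beta_s=n\,|Y_s||Y_{s+3}|\,(2R_{s+4})^p$$
to $\beta$.

For $s\ge2$, consider the triples with one point within $R$ of $c$, one in $Y_s$, and one in $Y_{s+3}$. There are at least $\frac n2|Y_s||Y_{s+3}|$ of them. By the triangle inequality, all their sides are at least $R_{s-1}/2$. A triple arises for at most two values of $s$, since its middle point lies in at most two of the sets $Y_s$. Hence
$$\sum_{s\ge2}\frac n2|Y_s||Y_{s+3}|\,(R_{s-1}/2)^p\le2\,LB(V).$$
This gives $\sum_{s\ge2}\beta_s\le4(4\theta^{-5})^pLB(V)$. Each $s\ge2$ is used with probability $1/K$, and the lemma follows. ∎

**Proof of Lemma 5.3.** Assume $m\ge1$. For each copy, total the payments on triples made of that copy and two points of $U$. Keep a copy with the least total, delete the others, and replace the kept copy by any tree on all $m$ copies. Payments inside $U$ are unchanged. The total payment on triples with one copy does not increase. Triples with two or three copies now pay zero. ∎

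**Proof of Lemma 5.4.** Let $k$ lie in a lower band than $i$. If $(i,k)$ is not bad, then $|d(i,k)-r_i|\le\theta r_i$, so
$$(1-\epsilon)\,r_i^p\le w(i,k)\le(1+\epsilon)\,r_i^p. \tag{2}$$
If it is bad, both $w(i,k)$ and $r_i^p$ are at most $(2r_i)^p$. Each pair lies in fewer than $n$ triples.

(1) Let $\{i,j,k\}$ be lone, with $i$ outermost. The nested tree keeps $\{j,k\}$. If neither $(i,j)$ nor $(i,k)$ is bad, then
$$d(j,k)\le2\theta r_i\le(1-\theta)r_i\le\min\{d(i,j),d(i,k)\},$$
so no tree pays less. Otherwise the payment is at most $(2r_i)^p$, and we charge it to a bad pair of the triple containing $i$. These charges total at most $\beta$.

(2) The shared triples with outermost band $V_t$ correspond to the triples of $J_t$ with at most one copy. The nested tree and $T_t$ keep corresponding pairs. A pair inside $V_t$ has the same weight in $V$ and in $J_t$. Any other such pair $(i,k)$ has weight $r_i^p$ in $J_t$. Apply the upper bound in (2) to the pairs that are not bad. The bad pairs contribute at most $\beta$ over all bands.

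(3) Restrict the optimal tree to $V_0\cup\dots\cup V_t$ and regard it as a tree for $J_t$. Let $\sigma_t$ be what it pays in $J_t$ on triples with at most one copy. Lemma 5.3 gives $OPT(J_t)\le\sigma_t$. The lower bound in (2), with the same accounting for bad pairs, gives $(1-\epsilon)\sum_t\sigma_t\le\sigma+\beta$. ∎

**Proof of Lemma 5.5.** Instances with $N\le2$ are solved by enumeration, so assume $N\ge3$, $\Lambda>0$ and $\delta\le1$. It suffices to obtain error $O(\delta)\Lambda N^2(N+m)$.

*A template for the optimum.* Take an optimal anchored tree. If $m>0$, contract its copies to one leaf $*$. Visit the internal nodes from the bottom up. Mark a node if more than $\delta N$ points of $U$ can be reached from it by descending paths that avoid marked nodes. This marks at most $1/\delta$ nodes. Also mark the root and the parent of $*$, and then close the marked set under least common ancestors. There are $O(1/\delta)$ marked nodes.

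Deleting them leaves $O(1/\delta)$ components. Call their nonempty leaf sets *cells*. The leaf $*$ is a cell by itself. Every other cell is a single point or has at most $\delta N$ points.

Suppose leaves $j$ and $k$ lie outside the component of a leaf $i$. Their least common ancestor $v$ also lies outside that component. Otherwise both child subtrees of $v$ would contain a marked node, and $v$ would be marked. So the whole cell of $i$ lies in one of the parts left by deleting $v$, and this part determines the pair kept in $\{i,j,k\}$.

Thus the shape of a triple from three different cells depends only on the cells. It is given by a *template*: the tree restricted to one leaf per cell.

*A labeling problem.* Enumerate all templates with $O(1/\delta)$ leaves. A labeling assigns each point of $U$ a leaf of the template other than $*$. It defines an anchored tree, by replacing each leaf with any tree on its points and discarding unused leaves.

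Let $f$ be the cost of this tree, except that every triple in which two points of $U$ share a label is charged $\Lambda$. Then $f$ is at least the true cost. For the template and labeling given by the cells, $f\le OPT(J)+\delta\Lambda N^2(N+m)$.

The function $f$ has one term of size at most $\Lambda$ for each triple of $U$, and one of size at most $m\Lambda$ for each pair. Spread each pair term evenly over the $N-2$ triples of $U$ containing the pair, and divide by $9\Lambda(N+m)/N$. Now $f=\sum f_{ijk}$, where $f_{ijk}\in[0,1]$ depends on three labels and takes $O_\delta(1)$ time to evaluate. It remains to minimize this sum within expected error $O(\delta)N^3$.

*Sampling.* Let $q$ be the number of labels. Divide $U$ into $O(1/\delta)$ blocks of size at most $\max\{1,\delta N\}$. For each block, sample $\ell=\lceil q^2/\delta^2\rceil$ independent uniform ordered pairs from $U^2$.

For the analysis, start from an optimal labeling and relabel the blocks in turn. For a point $i$ in the current block and a proposed label, consider the sum of $f_{ijk}$ over pairs $\{j,k\}$ outside the block, under the current labels. The block's sample is independent of those labels. It gives an unbiased estimate of this sum with standard deviation at most $N^2/\sqrt\ell$, where sampled pairs that repeat a point or meet the block count as zero.

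Give $i$ the label with the least estimate. In expectation, its sum increases by at most $2qN^2/\sqrt\ell\le2\delta N^2$. Triples with at least two points in the current block add at most $\delta N^3$ over all steps. The final labeling thus has expected error at most $3\delta N^3$.

The final labeling is determined by the labels that the sampled points held when their samples were used. The algorithm tries all $O_\delta(1)$ possibilities for these labels, for every template. It then estimates the value of every candidate from $O_\delta(1)$ random triples, enough to make the expected sum of the absolute errors at most $\delta N^3$. It returns the candidate with the least estimate. The total time is $O_\delta(N)$. ∎

**Proof of Lemma 5.6.** Choose $o\in U$ uniformly and let $W=\sum_iw(i,o)$, so that $\mathbb E[W]=2w(U)/N$. Peel the points with $w(i,o)>W/(\delta N)$. There are at most $\delta N$ of them, and the split removing each one costs at most $w(U)$.

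Weights among the remaining points are at most $2^pW/(\delta N)$, and their optimum is at most $OPT(U)$. Lemma 5.5, with $m=0$ and accuracy $\delta^22^{-p}$, solves them with expected error at most $\delta WN^2$. The total expected error is at most $3\delta N\,w(U)$. Replace $\delta$ by $\delta/3$. ∎

**Proof of Lemma 5.7.** Let $X=J\setminus(A\cup B)$. All points of $X$ are stray. Put $u\in X$ into $X_A$, $X_B$ or $X_0$ according to whether $d(u,a)$, $d(u,b)$ or $d(a,b)$ is smallest.

The tree $T$ first peels $X_0$. It then splits $A\cup X_A$ from $B\cup X_B$, peels $X_A$ and $X_B$ from their sides, and ends with $T_A$ and $T_B$. We compare it with an optimal tree on five kinds of triples.

1. *Triples inside $A$ or inside $B$.* An optimal tree pays at least $OPT(A)+OPT(B)$ on these. This accounts for the first two terms of the bound.

2. *Other triples inside $A\cup B$.* Distances within a ball are at most $1/2$, and distances between the balls are at least $1/2$. So $T$ keeps a shortest side.

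3. *A point of $X$ and two non-stray points of the same ball.* The kept side is at most $2\gamma\le1/8$, and the other sides are at least $1/4-\gamma$. So $T$ keeps a shortest side.

4. *A point $u\in X$ and a non-stray point from each ball.* Each side differs by at most $2\gamma$ from the corresponding side of $\{u,a,b\}$, so each is at least $1/8$. By the placement of $u$, the kept side exceeds the shortest by at most $4\gamma$. The total excess on these triples is at most $((1+32\gamma)^p-1)LB(J)$. At least half of each ball is non-stray, so there are at least $|X||A||B|/4$ such triples. Therefore $|X||A||B|\le4\cdot8^pLB(J)$.

5. *Triples with a point of $X$ and another stray point.* Since $|J|\le3\max\{|A|,|B|\}$, there are at most $3\gamma|X||A||B|$ of these. Each pays at most $H^p$, for a total of at most $12\gamma(8H)^pLB(J)$.

Choose $\gamma\le1/16$ so that $(1+32\gamma)^p-1+12\gamma(8H)^p\le\epsilon$. ∎

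**Proof of Lemma 5.8.** Choose $a\in U$ uniformly. In the outer case, let $b$ be a copy of $c$. In the inner case, choose $b$ uniformly among the points at distance at least $1$ from $a$. Define $A$, $B$ and stray points as in Lemma 5.7. The guess *succeeds* if at most $\gamma N/4$ points are stray. This can be tested in time $O(N)$.

Suppose the guess succeeds.

- In the outer case, $B$ is exactly the set of copies, and $N/4\le|A|\le N\le|B|$.
- In the inner case, each ball has at most $2N/3$ points, and together they have at least $N-\gamma N/4$. So each has at least $N/4$.

In both cases Lemma 5.7 applies. Build $T_A$ by Lemma 5.6 with $\delta=\epsilon/3$. Since $|A|\le3|B|$, its expected error is at most $\epsilon|B|w(A)$. In the inner case, build $T_B$ in the same way. In the outer case, $T_B$ is the cluster of copies, which costs zero and makes the tree anchored.

The triples of the second kind above show that $|B|w(A)+|A|w(B)\le LB(J)$. So the expected excess over $OPT(J)$, given any successful guess, is at most $2\epsilon\,LB(J)$.

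Now let $\pi$ be the probability of failure. Every failing guess has more than $\gamma N/4$ stray points $u$, and each triple $\{a,b,u\}$ has all sides longer than $\gamma$.

- In the outer case, $\pi N$ choices of $a$ fail, and $b$ may be any of the $m$ copies. This gives at least $\pi\gamma N^2m/8$ distinct such triples.
- In the inner case, each ordered pair is guessed with probability at most $3/N^2$. So at least $\pi N^2/3$ pairs fail, giving at least $\pi\gamma N^3/72$ distinct such triples.

In both cases,
$$LB(J)\ge\pi\,\gamma^{p+1}N^2(N+m)/72 .$$
On failure, apply Lemma 5.5 with $\Lambda=H^p$ and $\delta=\epsilon\gamma^{p+1}/(72H^p)$. This contributes at most $\pi\delta H^pN^2(N+m)\le\epsilon\,LB(J)$ to the expected excess. The total is at most $3\epsilon\,LB(J)\le3\epsilon\,OPT(J)$. ∎

## B Proving the Bound for Average-Linkage

**Proof of Lemma 6.2.** Say a point is *near* $o$ if it is within $t/4$ of $o$. Say it is *far* if it is near no point of $O$. Let $C$ be a level-$t$ cluster in which less than a $\phi$ fraction of the points are far. Since $|O|\le2$, at least a third of $C$ is near some $o\in O$. We show that $\mu(C,o)<t/2$.

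Consider any cluster $D\subseteq C$ of the tree with at least a third of its points near $o$. All merges inside $D$ have height less than $t$, so $\mu(D,D)\le t$. Some point $j\in D$ near $o$ therefore has $\mu(D,j)^p\le3t^p$. Hence $\mu(D,o)\le3t+t/4\le4t$.

If $D$ has children $D_1$ and $D_2$, then $\mu(D_1,o)$ and $\mu(D_2,o)$ differ by at most $\mu(D_1,D_2)<t$, and $\mu(D,o)$ lies between them. So both are at most $5t$.

Now take the maximal clusters $D'\subseteq C$ with less than a third of their points near $o$. They are disjoint. They cover every point of $C$ not near $o$, because such a point is itself a cluster with this property. The parent of each $D'$ is a cluster $D$ as above, so $\mu(D',o)\le5t$.

By Markov's inequality, at most a third of $D'$ is at distance $15t$ or more from $o$. This includes all points near the other member of $O$, if there is one. So more than a third of $D'$ is far. It follows that the clusters $D'$ cover less than a $3\phi$ fraction of $C$, and
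$$\mu(C,o)^p<(t/4)^p+3\phi(5t)^p\le(t/2)^p .$$

Two level-$t$ clusters cannot both satisfy this for the same $o$, since their $\mu$-distance is at least $t$. Thus in all but at most $|O|$ level-$t$ clusters, at least a $\phi$ fraction of the points are far. ∎

## C Proving the Bounds for Bisecting $k$-means

**Proof of Lemma 7.2.** The number $n-|T[i\vee j]|$ is the total size of the siblings of the non-root clusters containing both $i$ and $j$. Hence
$$rev_T(V)=\sum_{S\to(A,B)\in T}\bigl(|B|\,\|x(A)\|^2+|A|\,\|x(B)\|^2\bigr). \tag{3}$$
The summand equals $|A||B|\bigl(g(A,B)+|S|\,\|\rho(S)\|^2\bigr)$. This proves the lower bound.

For $1\le k<n$, let $P_k$ be the partition of $V$ into maximal clusters of size at most $k$. Points $i$ and $j$ share a part for exactly $n-|T[i\vee j]|$ values of $k$. Hence
$$rev_T(V)=\sum_{k=1}^{n-1}\sum_{C\in P_k}\|x(C)\|^2. \tag{4}$$
With independent uniform signs $s_C$, the inner sum equals $\mathbb E\|\sum_Cs_Cx(C)\|^2$, which is at most $L^2$. ∎

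**Proof of Lemma 7.3.** Let $y_1\ge\dots\ge y_n$ be the projections of the points onto a direction attaining $L$, and let $y^*$ be their median. For $k\le n/2$ put $z_k=y_k-y_{n+1-k}$. These gaps are nonnegative and nonincreasing. Let $Q=\lfloor(n+2)/4\rfloor$.

The projections sum to zero, so $n|y^*|\le\sum_i|y_i-y^*|$. Therefore
$$L=\sum_i|y_i|\le2\sum_i|y_i-y^*|=2\sum_{k\le n/2}z_k\le4\sum_{q=1}^Qz_{2q-1}.$$

Walk down from the root, always entering a larger child. Number the points in the order in which they leave the current cluster. At a split $S\to(A,B)$ on this walk, where $A$ leaves, credit $|B|\,g(A,B)$ to each point of $A$. The total credit is at most the sum that we wish to bound.

Consider the split at which the $q$-th point leaves, for $q\le Q$. At most $q-1$ points have left before it. So $|S|\ge3n/4$ and $|B|\ge3n/8$. Moreover, $S$ contains $q$ of the $2q-1$ highest points and $q$ of the $2q-1$ lowest. These two sets are disjoint, and their centroids are at least $z_{2q-1}$ apart. One of the centroids is at least $z_{2q-1}/2$ from $\rho(S)$.

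By (1), splitting off that set gains at least $qz_{2q-1}^2/4$. The algorithm's split gains at least as much. By Cauchy–Schwarz, the total credit is at least
$$\frac{3n}{32}\sum_{q=1}^Qq\,z_{2q-1}^2\ \ge\ \frac{3n}{32}\cdot\frac{(L/4)^2}{\sum_{q\le Q}1/q}\ \ge\ \frac{3nL^2}{512(1+\ln n)}.\qquad∎$$

**The matching example for Theorem 7.1.** For $t=0,\dots,h-1$, place a group of $16^t$ points at $16^{-t}$ and another at $-16^{-t}$. Call $t$ the index of these groups. Add $100\cdot16^h$ points at $0$. Each group has sum $\pm1$, and $h=\Theta(\log n)$. By (3), a tree that first splits off all positive points has revenue at least $nh^2$.

We claim that bisecting $k$-means removes one group at a time, always one of least remaining index. Suppose this has held so far. The current cluster has some size $s$ and a sum $\tau\in\{0,\pm1\}$. An optimal split is a threshold cut, so it removes the outermost $j\ge1$ groups on one side. If these hold $m$ points, then $m\le s/100$, and the gain is
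$$\frac{(\pm j-m\tau/s)^2}{m(1-m/s)}\in\Big[0.98\,\frac{j^2}m,\ 1.04\,\frac{j^2}m\Big].$$
Let $t$ be the least remaining index. Removing one group of index $t$ gives $j^2/m=16^{-t}$. Every other choice gives $j^2/m\le16^{-t}/4$. This proves the claim.

Consider any partition $P_k$ of this tree. The parts inside one group contribute at most $1$ in total to the inner sum of (4). Parts consisting of zeros contribute nothing. At most one other part remains, and its sum is $0$ or $\pm1$. So the revenue is at most $(2h+1)n$, and the ratio is $O(1/h)$. ∎

## D Proving the Separations

**Proof of Theorem 8.1.** (1) Let $m>4$. Place $m$ points at each of two locations at distance $1$. Add one point $u$ at distance $\sqrt m/2$ from both. This is an ultrametric in the plane. Splitting off $u$ first costs $m^2=LB(V)$.

That split has 2-means cost $m/2$, whereas leaving $u$ with one of the two groups has 2-means cost less than $m/4$. Bisecting $k$-means therefore does the latter. It pays $(\sqrt m/2)^p$ on each of the $m^2$ triples meeting all three locations.

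(2) Remove $u$ from this input. Now $OPT(V)=0$. On each triple meeting both locations, Random pays $1$ with probability $2/3$.

(3) Let $e_0,\dots,e_m$ be orthonormal. Take the $n=2m$ points $e_j\pm e_0/2$ for $1\le j\le m$, and center them. Splitting by the sign gives $\|x(A)\|=\|x(B)\|=m/2$. By (3), the optimal revenue is at least $n^3/16$.

The two points with the same $j$ are at distance $1$, and all other distances are at least $\sqrt2$. So average-linkage first merges all these twins. Each of its clusters $C$ is a single point or a union of twin pairs, and in both cases $\|x(C)\|^2\le2|C|$. By (4), its revenue is at most $2n^2$.

For Random, the expectation of $n-|T[i\vee j]|$ is $(n-2)/3$ for every $i\ne j$. Also $\sum_{i\ne j}\langle x_i,x_j\rangle=-\sum_i\|x_i\|^2\le0$. Its expected revenue is therefore at most $(n-1)\sum_i\|x_i\|^2\le2n^2$. ∎
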